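\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\ralg}{\mathbb{R}\cap\overline{\mathbb{Q}}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\eps}{\varepsilon}
\newcommand{\im}{\mathbf{i}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\To}{\Rightarrow}

\title{Robust Safety of Linear Dynamical Systems\\ under Relative Errors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A linear loop $x := Mx$ executed in floating-point arithmetic multiplies by a slightly different matrix at each iteration.
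In the standard error model, every non-zero entry of $M$ suffers its own relative error of size at most $\eps$, chosen adversarially at every step.
We prove that robust safety in this model is decidable in every dimension: given a real algebraic matrix $M$ and semialgebraic sets $S$ and $T$, one can decide whether there exists $\eps>0$ such that no perturbed orbit leads from $S$ to $T$, and compute such an $\eps$ when it exists.
The matrix may be singular or non-diagonalisable, and both sets may be unbounded.
The proof uses o-minimality to compress arbitrarily long perturbed orbits into boundedly many phases.
We also show that independence of the errors is essential.
For the update $x := (M+\delta_nE)x$, where $E$ is a given matrix and $|\delta_n|\le\eps$ is a single scalar error, the same question is undecidable, whether or not the initial point is perturbed as well.
\end{abstract}

\section{Introduction}

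A discrete-time linear dynamical system (LDS) is the loop $x := Mx$ for a matrix $M\in\R^{d\times d}$.
The basic verification question is whether some orbit that starts in a given set $S$ enters a given set $T$ of unsafe states.
In exact arithmetic this is a problem of number theory.
For a point $S$ and a halfspace $T$ it is the Positivity Problem for linear recurrence sequences, whose decidability would have major consequences in Diophantine approximation~\cite{OW}.
Recent preprints announce algorithms for the Skolem Problem and for positivity of simple recurrences~\cite{Dec1,Dec2}, but to our knowledge the general Positivity Problem remains open.

One response is to ask for safety with a margin.
Karimov~\cite{Karimov} showed that, for bounded semialgebraic $S$ and semialgebraic $T$, it is decidable whether the system stays safe under all sufficiently small perturbations of its initial point.
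His Decomposition Method writes $M^n=C^nD^n$, where $D$ is a rotation and the powers of $C$ are definable in an o-minimal structure.
The computation after the initial perturbation is still exact.
A program, however, makes new errors at every iteration, and their size is proportional to the numbers being processed.
The $n$th state is then obtained from a product of $n$ different, non-commuting matrices.
Even boundedness of such products is undecidable for general pairs of matrices~\cite{BT}.
In this paper we ask whether a margin still makes safety decidable.

A \emph{pattern} for $M$ is a directed graph $G$ on $\{1,\ldots,d\}$ that has an edge $j\to i$ whenever $M_{ij}\ne0$, and possibly other edges.
A sequence $x(0),\ldots,x(n)$ in $\R^d$ is an \emph{$\eps$-orbit of length $n$} if
\begin{equation}\label{eq:orbit}
 \bigl|x_i(t)-(Mx(t-1))_i\bigr|\le\eps\max_{j\to i}|x_j(t-1)|\qquad(1\le i\le d,\ 1\le t\le n).
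\end{equation}
Equivalently, $x(t)=(M+E_t)x(t-1)$, where $E_t$ is supported on $G$ and has absolute row sums at most $\eps$.
The main example is the smallest pattern.
Up to a constant factor in $\eps$, condition~\eqref{eq:orbit} then says that each non-zero entry of $M$ has a relative error of at most $\eps$.
Again up to a constant factor, these are exactly the behaviours allowed by the standard model of floating-point arithmetic, in which the result of each multiplication and addition is multiplied by some $1+\delta$ with $|\delta|\le\eps$ \cite[Sections~2.2 and~3.5]{Higham}.
Our main result is the following.

\begin{theorem}\label{thm:main}
Given $M\in(\ralg)^{d\times d}$, a pattern $G$ for $M$, and semialgebraic $S,T\subseteq\R^d$, it is decidable whether there exists $\eps>0$ such that no $\eps$-orbit leads from $S$ to $T$.
If so, such an $\eps$ can be computed.
The same holds when $S$ and $T$ are replaced by semialgebraic families $S_\eps$ and $T_\eps$ that are non-decreasing in $\eps$.
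\end{theorem}

The last sentence lets us perturb the initial point too, by taking $S_\eps$ to be the $\eps$-neighbourhood of $S$.
Affine updates, temporary variables and underflow are treated in Corollary~\ref{cor:loops}.
A positive answer yields a precision at which the loop is safe forever, for every rounding rule that obeys the model.
A negative answer means that the model admits an unsafe execution at every precision, although a particular rounding rule need not produce it.
We do not decide safety for a prescribed $\eps$.

The answer can differ from that of other robustness notions.
A planar rotation keeps a neighbourhood of $(1,0)$ inside the disc of radius~$2$, but relative errors eventually carry it out.
The loop $x:=x/2$ started at $1$ stays positive under relative errors, but not under additive ones.
The shear $(x,y):=(x+y,y)$ started at $(1,1)$ keeps $x$ positive under relative errors, but not if the zero entry of its matrix is perturbed too.

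In~\eqref{eq:orbit} the entries are perturbed independently.
Our second result shows that this matters: asking for a margin does not by itself give decidability.

\begin{theorem}\label{thm:undec}
There exist integer matrices $M,E$, with $M$ unipotent, and an integer vector $s$ for which the following problem is undecidable.
Given semialgebraic $T$, decide whether there exists $\eps>0$ such that every sequence with
\[
 \|x_0-s\|<\eps,\qquad x_{n+1}=(M+\delta_nE)x_n,\qquad|\delta_n|\le\eps
\]
avoids $T$. The problem is also undecidable if we require $x_0=s$.
\end{theorem}

To prove Theorem~\ref{thm:main} we give a closed form for the $n$-step reachability relation that is correct up to a change of $\eps$.
We first determine which errors the adversary can simulate, and use this to split an orbit into parts with different growth rates.
After scaling and rotation are removed, each part is a perturbed orbit of a unipotent matrix $U$.
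Such an orbit regularly visits the \emph{slow set}, where $U$ moves a point by less than the errors can.
Within a connected component of this set the adversary can move freely.
By o-minimality there are boundedly many components, so boundedly many passages between components suffice.

\paragraph*{Related work}
Perturbations of the initial point were studied by Akshay et al.~\cite{ABGV} for hyperplane and halfspace targets, and by Karimov~\cite{Karimov} for semialgebraic targets.
We borrow from~\cite{Karimov} the separation of scaling from rotation and the final asymptotic sign test.
Theorem~\ref{thm:main} does not contain these results, because a pattern must include all non-zero entries of $M$.
Without that requirement, the graph with no edges would give exact reachability.
For additive errors at each step, D'Costa et al.\ proved decidability for hyperplane and halfspace targets~\cite{DC1}, and for diagonalisable matrices with semialgebraic targets~\cite{DC2}.
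There the perturbed state is a linear function of the errors, which is not so in our setting.

Lefaucheux et al.~\cite{LOPS} study deterministic floating-point rounding at a fixed precision.
They show that reachability is undecidable in general and decidable for non-negative systems.
Uncertain matrices have also been treated over bounded time horizons~\cite{GD}, and by partial algorithms for loop termination that halt on instances stable under perturbation~\cite{NT}.
We know of no earlier complete procedure for unbounded-time safety under componentwise relative errors.

Lemma~\ref{lem:split} is a version of the classical roughness theorem for exponential dichotomies~\cite{Coppel}.
Our use of the slow set is inspired by Conley's theory of chain recurrence~\cite{Conley}.
For linear flows on projective spaces and flag manifolds, the chain recurrent set depends only on the hyperbolic part of the Jordan decomposition~\cite{Selgrade,FPS}.
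Under componentwise errors the unipotent part matters too: in the shear above, $x$ can change sign in only one direction when $y>0$.
Finally, Hilbert's tenth problem was used for multiple reachability of LDS in~\cite{KKOW}, and forcing integrality by a periodic function, as we do for Theorem~\ref{thm:undec}, goes back to Richardson~\cite{Richardson}.

\section{Preliminaries}

\subsection{Notation and conventions}

Until Section~\ref{sec:other} we fix $M$ and $G$.
We write $\|\cdot\|$ for the maximum norm and its operator norm, and $e_i$ for the standard basis vectors.
An empty maximum is $0$.
The letters $c,C$ denote positive constants, computable from $M$ and $G$, that may change from line to line. The same applies to the constants in $O(\cdot)$.
All error bounds $\eps,\delta,\eta$ are less than $1$.

The \emph{defect} of a sequence $x$ is $\partial x(t)=x(t)-Mx(t-1)$.
A \emph{position} is a pair $(i,t)$ of a vertex and a time. Its \emph{predecessors} are the positions $(j,t-1)$ with $j\to i$.

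\subsection{Linear algebra}

Compute $k\ge d$ such that the $k$th Boolean power of the adjacency matrix of $G$ is idempotent and $N=M^k$ has no negative eigenvalue.
For this, take an exponent giving an idempotent Boolean power, and multiply it by $d$ and by the orders of all roots of unity of the form $\lambda/|\lambda|$, where $\lambda$ is a non-zero eigenvalue of $M$.

Write $j\To i$ if $G$ has a walk of length $k$ from $j$ to $i$.
This relation is transitive.
A vertex $v$ is \emph{recurrent} if $v\To v$, and the letter $v$ will always denote a recurrent vertex.
By idempotence, any relation $j\To i$ can be refined to an arbitrarily long sequence $j\To\cdots\To i$. Hence $j\To v\To i$ for some $v$.
Define the seminorms and the algebra
\[
 |x|_v=\max_{j\To v}|x_j|,\qquad \A=\{A\in\R^{d\times d}: A_{ij}=0\text{ unless }j\To i\}.
\]
We will constantly use the inequalities
\begin{equation}\label{eq:semi}
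 |Ax|_v\le\|A\|\,|x|_v\quad(A\in\A+\R I),\qquad
 |(Ax)_i|\le\|A\|\max_{v\To i}|x|_v\quad(A\in\A).
\end{equation}
The matrix $N$ lies in $\A$. Any $k$ consecutive steps of an $\eps$-orbit apply a matrix in $\A$ within distance $C\eps$ of $N$.

Let $\rho_1,\ldots,\rho_m$ be the distinct moduli of the non-zero eigenvalues of $N$.
Let $V_l\subseteq\R^d$ be the real invariant subspace belonging to the eigenvalues of modulus $\rho_l$, and put $V_0=\ker N$ and $\rho_0=0$.
Since $k\ge d$, we have $\R^d=V_0\oplus V$, where $V=V_1\oplus\cdots\oplus V_m$.
The corresponding projections $\pi_0,\ldots,\pi_m$ and $\pi=I-\pi_0$ are polynomials in $N$.
Moreover, $\pi$ and the inverse of $N$ on $V$ are polynomials in $N$ without constant term, and so lie in $\A$. Therefore
\begin{equation}\label{eq:V}
 |x_i|\le C\max_{v\To i}|x|_v\quad\text{and}\quad|x|_v\le C|Nx|_v\qquad(x\in V).
\end{equation}
By the Jordan decomposition, $N=\rho_lDU$ on $V_l$ for $l\ge1$, where $U$ is unipotent and $D$ is diagonalisable over $\mathbb{C}$ with eigenvalues of modulus $1$, none equal to $-1$.
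We let $D$ and $U$ be the identity on $V_0$.
They and their inverses are polynomials in $N$ with computable real algebraic coefficients.

\subsection{Semialgebraic sets}

Semialgebraic sets are given by first-order formulas over $\langle\R;0,1,<,+,\cdot\rangle$.
The theory of this structure is decidable and has effective quantifier elimination~\cite{BCR}.
We need o-minimality in the following form.

\begin{lemma}\label{lem:components}
Given a semialgebraic family $(X_\theta)$ of subsets of $\R^d$, we can compute an integer $K$ and a formula expressing that $p$ and $q$ lie in the same connected component of $X_\theta$, with the following properties.
Each $X_\theta$ has at most $K$ components.
Any two points of a component are joined within it by a path made of at most $K$ arcs, on each of which every coordinate is monotone.
\end{lemma}
\begin{proof}
Hardt's triviality theorem and triangulation~\cite[Chapter~9]{BCR} bound the number of components.
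They also give a semialgebraic family of paths $\Gamma(\theta,p,q,\cdot)$ from $p$ to $q$ in $X_\theta$, defined exactly when $p$ and $q$ lie in the same component.
The number of monotone arcs in a semialgebraic family is uniformly bounded~\cite[Chapter~3]{vdD}.
To find $\Gamma$ and $K$, enumerate all candidates and test the following first-order conditions.
For every $\theta$, the pairs $(p,q)$ for which $\Gamma$ is defined form an equivalence relation on $X_\theta$ with at most $K$ classes, each relatively closed. Each $\Gamma(\theta,p,q,\cdot)$ is a continuous path from $p$ to $q$ in $X_\theta$ with at most $K$ monotone arcs.
\end{proof}

The next lemma adds a parameter to the sign test of \cite[Section~3.3]{Karimov}.

\begin{lemma}\label{lem:eventual}
Let $\varphi$ be a first-order formula, and let $\beta_1,\ldots,\beta_q\in(\ralg)[\eta]$ be positive for $\eta>0$.
We can compute $\eta_0>0$ and a truth value that $\varphi(\eta,n,\beta_1(\eta)^n,\ldots,\beta_q(\eta)^n)$ takes for each $\eta\in(0,\eta_0)$ and all $n\ge n_0(\eta)$.
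For rational $\eta$ the threshold $n_0(\eta)$ is computable.
\end{lemma}
\begin{proof}
Eliminate the quantifiers.
After substitution, each polynomial in $\varphi$ becomes a finite sum $\sum_\alpha c_\alpha(\eta)n^{j_\alpha}\gamma_\alpha(\eta)^n$, where $c_\alpha,\gamma_\alpha$ are non-zero polynomials and the pairs $(\gamma_\alpha,j_\alpha)$ are distinct.
Choose $\eta_0$ below all positive roots of the $c_\alpha$ and of the non-zero differences $\gamma_\alpha-\gamma_{\alpha'}$.
Throughout $(0,\eta_0)$, each non-empty sum has the same dominant term as $n\to\infty$, and this term has constant sign.
For rational $\eta$ we can compute an index from which it outweighs the other terms.
\end{proof}

\section{Decomposing perturbed orbits}

\subsection{Dithering}

The error allowed at a position depends on the values at its predecessors, and these can vanish through cancellation.
The adversary can counter this by adding a small auxiliary signal, which we call a dither, that makes a predecessor non-zero.
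The dither must itself be produced by allowed errors, and it must later be removed exactly.
We first show that this is possible.
Put $\ell_0=(d^2+1)k$ and $L=(d^3\ell_0+1)d\ell_0$.

\begin{lemma}\label{lem:dither}
Fix $v$ and $\delta>0$. For each integer $a\in[-L,L]$ let a vertex $j_a\To v$ be given, and call the positions $(j_a,ak)$ \emph{sources}.
There exists $w\colon\Z\to\R^d$, vanishing for $|t|\ge Lk$, such that
\begin{itemize}
\item[(a)] $|\partial w_i(t)|\le\delta\max_{j\to i}|w_j(t-1)|$ unless some predecessor of $(i,t)$ is a source;
\item[(b)] if $v\To i$, then $w$ is non-zero at some predecessor of $(i,0)$.
\end{itemize}
\end{lemma}
\begin{proof}
Call $w$ \emph{admissible} if it vanishes for $|t|\ge Lk$ and satisfies~(a), with strict inequality wherever the defect is non-zero.
The zero sequence is admissible. Choose an admissible $w$ whose support $Z$ is maximal.
Let $F$ be the set of positions with $t\le Lk$ having a predecessor that is a source or lies in $Z$.
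If $w'$ vanishes for $|t|\ge Lk$ and $\partial w'$ is supported on $F$, then $w+\lambda w'$ is admissible for all small $\lambda$.
By maximality, $w'$ is supported on $Z$. This has the following consequence.
\begin{itemize}
\item[$(*)$] If $(u,t)\in F$ and $M^{Lk-t}e_u$ is a linear combination of vectors $M^{Lk-t'}e_u$ with $(u,t')\in F$ and $t'>t$, then $(u,t)\in Z$.
\end{itemize}
Indeed, the linear relation specifies the defects of a sequence $w'$ that vanishes before time $t$ and from time $Lk$ on, and has $w'(t)=e_u$.

Call the positions in $F\setminus Z$ \emph{blocked}.
By $(*)$, for each $u$ the vectors $M^{Lk-t}e_u$ with $(u,t)$ blocked are linearly independent.
So at most $d^2$ positions are blocked.
For $-L<a\le L$, follow a walk from the source $(j_{a-1},(a-1)k)$ to $(v,ak)$.
After their starting points, these walks occupy disjoint time intervals, and a walk that meets no blocked position runs inside $Z$.
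Thus $(v,ak)\in Z$ for all but at most $d^2$ \emph{exceptional} values of $a\in(-L,L]$.

Let $v\To i$.
Choose a non-exceptional $a_0\in[-d^2-1,-1]$ and a walk $v=u_0\to\cdots\to u_\ell=i$ of length $\ell=-a_0k\le\ell_0$.
There is a positive integer $s\le d^3\ell+1$ such that $a_0+sb$ is non-exceptional for $0\le b\le d\ell$, because each exceptional value excludes at most $d\ell$ choices of $s$.
We claim that for $0\le r\le\ell$,
\[
 \bigl(u_r,(a_0+sb)k+r\bigr)\in Z\qquad\text{for }0\le b\le d(\ell-r).
\]
All these times are at most $Lk$, and the case $r=0$ holds by the choice of $s$.
If the claim holds for $r<\ell$, then the positions $(u_{r+1},(a_0+sb)k+r+1)$ with $b\le d(\ell-r)$ lie in $F$.
By the Cayley--Hamilton theorem for $M^{sk}$, property $(*)$ applies to each of them that is followed by $d$ others. This gives the claim for $r+1$.
Taking $r=\ell-1$ and $b=0$ proves~(b).
\end{proof}

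Consider sequences $x^0,\ldots,x^q\colon\{0,\ldots,n\}\to\R^d$, which we call \emph{pieces}.
For an integer $a$ with $L\le a\le n/k-L$, the \emph{$v$-level} of $x^g$ at time $ak$ is
\[
 \min_{|b|\le L}\ \bigl|x^g((a+b)k)\bigr|_v .
\]
The \emph{allowance} $\alpha(i,ak)$ is the largest $v$-level at time $ak$ over all pieces and all $v\To i$.
At all other positions $\alpha=0$.
The pieces are \emph{$K$-local} if $x^1,\ldots,x^q$ vanish at times $0$ and $n$, each of them is non-zero at no more than $K$ times, and at most $K$ of them are non-zero at any one time.
There is no restriction on $x^0$.

\begin{lemma}\label{lem:legal}
For all $K$ and $\eps>0$ there exists $\delta>0$ with the following property.
If $K$-local pieces satisfy
\begin{equation}\label{eq:allow}
 |\partial x^g_i(t)|\le\delta\max\Bigl(\max_{j\to i}|x^g_j(t-1)|,\ \alpha(i,t)\Bigr)\qquad\text{for all }g,i,t,
\end{equation}
then there is an $\eps$-orbit of length $n$ from $x^0(0)$ to $x^0(n)$.
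\end{lemma}
\begin{proof}
Let $\delta_1>0$.
For each of the finitely many choices of $v$ and sources, take $w$ from Lemma~\ref{lem:dither} with tolerance $\delta_1$, scaled so that all its defects are at most $\delta_1$.
Let $\sigma\in(0,1]$ be a lower bound on the non-zero numbers $|w_j(t)|$ over all these choices, and put $\delta=\sigma\delta_1$.

Whenever one of the given pieces has $v$-level $\lambda>0$ at a time $ak$, choose sources at the times $(a+b)k$, $|b|\le L$, where that piece has absolute value at least $\lambda$.
Add the corresponding sequence $\lambda w(\cdot-ak)$ as a new piece.
The enlarged family is $K'$-local, where $K'$ does not depend on $\delta_1$ or $n$.
By Lemma~\ref{lem:dither} and~\eqref{eq:allow}, the defect of any piece at any position is now at most $\delta_1$ times the absolute value of \emph{some} piece at a predecessor.

It remains to add up the pieces without cancellation.
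Start with $X=x^0$ and put $\kappa=1/(4dK')$. Treat the other pieces $y$ one at a time.
For a position $p$ with $y_p\ne0$, the values $\mu$ with $|X_p+\mu y_p|<\kappa|y_p|$ form an interval of length $2\kappa$.
There are at most $dK'$ such positions, so some $\mu\in[1,2]$ avoids all these intervals.
Since $|X_p|\le|X_p+\mu y_p|+2|y_p|$, this choice gives
\[
 |X_p+\mu y_p|\ge(\kappa/3)\max(|X_p|,|y_p|).
\]
Replace $X$ by $X+\mu y$.
Each position is changed at most $K'$ times, so in the end $|X_p|$ is at least $(\kappa/3)^{K'}$ times the absolute value of every piece at $p$.
Hence $X$ satisfies~\eqref{eq:orbit} with error bound $(2K'+1)(3/\kappa)^{K'}\delta_1$, which is at most $\eps$ for small $\delta_1$.
Its endpoints are those of $x^0$.
\end{proof}

\subsection{Separating the growth rates}

Errors mix the spaces $V_l$. A time-dependent change of coordinates that respects the pattern separates them again.

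\begin{lemma}\label{lem:split}
Let $N_a\in\A$ for $a\in\Z$, with $\|N_a-N\|\le\eps\le c$.
There exist $H_a\in I+\A$ such that $Z_a=H_{a+1}^{-1}N_aH_a\in\A$ commutes with every $\pi_l$, and $\|H_a-I\|,\|Z_a-N\|\le C\eps$.
\end{lemma}
\begin{proof}
For $A\in\A$ put $A^\Delta=\sum_l\pi_lA\pi_l\in\A$.
We look for $H_a=I+X_a$ with $X_a\in\A$ and $X_a^\Delta=0$.
Set $F_a=(N_a-N)(I+X_a)$ and $Z_a=N+F_a^\Delta$.
Then $N_aH_a=H_{a+1}Z_a$ becomes
\[
 NX_a-X_{a+1}N=X_{a+1}F_a^\Delta-(F_a-F_a^\Delta).
\]
The left side is an invertible operator on bounded sequences of such $X_a$.
Indeed, on the block $\pi_l\A\pi_{l'}$ with $\rho_l>\rho_{l'}$, the equation $NX_a-X_{a+1}N=Y_a$ has the unique bounded solution $X_a=\sum_{j\ge0}N^{-j-1}Y_{a+j}N^j$, where inverses are taken on $V$.
For $\rho_l<\rho_{l'}$ the solution is $X_a=-\sum_{j\ge0}N^jY_{a-1-j}N^{-j-1}$.
Both series converge geometrically with computable bounds.
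On the unit ball, the right side has norm and Lipschitz constant $O(\eps)$.
The contraction mapping theorem gives a solution of norm $O(\eps)$.
\end{proof}

The matrix $N$ annihilates $V_0$, but errors may keep the corresponding part of an orbit alive at an exponentially small size.
This cannot be ignored, since a target can test whether a coordinate is zero.

The \emph{class} of $v$ consists of the vertices $j$ with $j\To v\To j$. Each non-recurrent vertex forms a class by itself.
For $A\in\A+\R I$, let $A[v]$ be the diagonal block of $A$ on the class of $v$. The map $A\mapsto A[v]$ is multiplicative.
Call $v$ \emph{fading} if $\rank P[v]>\rank N[v]$ for some product $P$ of $2Lk$ matrices supported on $G$.
This is a first-order condition, and hence decidable. Put
\[
 f_i(x)=\max\{|x|_v: v\text{ is fading and }v\To i\}.
\]
Note that $f_j\le f_i$ if $j\To i$, and that $f_i(Ax)\le\|A\|f_i(x)$ for $A\in\A+\R I$.

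\begin{lemma}\label{lem:fading}
\begin{itemize}
\item[(a)] Suppose that in Lemma~\ref{lem:split} every $N_a$ is a product of $k$ matrices supported on $G$.
For $n\ge2dL$, the matrix $Y=Z_{n-1}\cdots Z_0\pi_0$ satisfies $|(Yx)_i|\le(C\eps)^nf_i(x)$ for all $x$ and $i$.
\item[(b)] For every fading $v$ and $\delta>0$ there is a $\delta$-orbit $b^v$ of length $(2L+1)k$ that ends at $0$, has $b^v_i(0)=0$ unless $v\To i$, and has $|b^v(ak)|_v>0$ for $0\le a\le2L$.
\end{itemize}
\end{lemma}
\begin{proof}
Let $P$ be a product of $2L$ consecutive $N_a$, and let $Z$ be the product of the corresponding $Z_a$.
Then $\rank P[v]=\rank Z[v]=\rank(Z\pi)[v]+\rank(Z\pi_0)[v]$.
Both $N$ and $Z\pi=N^{2L}+O(\eps)$ are invertible in the algebra $\pi\A\pi$.
Hence $\rank(Z\pi)[v]=\rank\pi[v]=\rank N[v]$, and
\begin{equation}\label{eq:rank}
 (Z\pi_0)[v]\ne0\quad\text{if and only if}\quad\rank P[v]>\rank N[v].
\end{equation}

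(a) The matrix $Y$ is the product of the matrices $Z_a\pi_0=(Z_a-N)\pi_0\in\A$, so $\|Y\|\le(C\eps)^n$.
Expand $Y_{ij}$ as a sum over sequences $j=i_0\To\cdots\To i_n=i$, and group the terms by the sequence of classes visited.
A class is never re-entered, so some class, necessarily recurrent, is occupied for $2L$ consecutive steps.
If this class is not fading, the group sums to zero by~\eqref{eq:rank}.
Thus $Y_{ij}=0$ unless $j\To v\To i$ for some fading $v$, which proves~(a).

(b) The rank condition says that some polynomial in the entries of the $2Lk$ factors is non-zero.
It therefore holds for factors within an arbitrarily small distance $\delta'\le\delta$ of $M$.
Use such factors for the first $2Lk$ steps and $M$ for all other steps, and apply Lemma~\ref{lem:split}.
By~\eqref{eq:rank}, some $j$ in the class of $v$ has $|Z_{2L-1}\cdots Z_0\pi_0e_j|_v>0$.
Start the orbit at $H_0\pi_0e_j$, so that $b^v(ak)=H_aZ_{a-1}\cdots Z_0\pi_0e_j$.
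The claims about the support and the seminorms follow from~\eqref{eq:semi}.
For $a\ge2L$, the vector $b^v(ak)=N^{a-2L}b^v(2Lk)$ has norm at most $C(C\delta')^a$.
If $C\delta'$ is less than each of $\rho_1,\ldots,\rho_m$, this forces $b^v(2Lk)\in\ker N$.
\end{proof}

\subsection{The decomposition}

For $l\ge1$, an \emph{$\eta$-chain of length $n$} in $V_l$ is a sequence $z_0,\ldots,z_n\in V_l$ with
\[
 |z_{a+1}-Uz_a|_v\le\eta|z_a|_v\qquad\text{for all $a<n$ and all $v$}.
\]
The rotation $D$ does not appear here, because over a long orbit it can be absorbed into the errors.
To see this, choose a real polynomial $X$ in $D$ with $e^X=D^n$ and $\|X\|\le C$.
This is done by reducing the angles of $D^n$ modulo $2\pi$ in conjugate pairs, which is possible because $-1$ is not an eigenvalue of $D$.
The matrices $\Theta_a=D^ae^{-aX/n}$, $0\le a\le n$, and their inverses are bounded polynomials in $N$, and $\Theta_0=\Theta_n=I$.
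If $z_a\in V_l$ and $y_a=\rho_l^a\Theta_az_a$, then
\begin{equation}\label{eq:rotate}
 y_{a+1}-Ny_a=\rho_l^{a+1}\Theta_{a+1}\bigl(z_{a+1}-e^{X/n}Uz_a\bigr).
\end{equation}
So if $(z_a)$ is an $\eta$-chain, then $|y_{a+1}-Ny_a|_v\le C(\eta+1/n)|y_a|_v$.
Conversely, if $|y_{a+1}-Ny_a|_v\le\eta|y_a|_v$ for all $a$ and $v$, then $(z_a)$ is a $C(\eta+1/n)$-chain.

\begin{definition}\label{def:link}
A point $x$ is \emph{$(\eta,n)$-linked} to a point $y$ if there are $\eta$-chains $z_{l,0},\ldots,z_{l,n}$ in $V_l$, for $1\le l\le m$, such that $z=\sum_lz_{l,0}$ and $z'=\sum_l\rho_l^nz_{l,n}$ satisfy
\begin{equation}\label{eq:link}
 |z-\pi x|_v\le\eta|x|_v\ \text{ for all }v,\qquad
 |y_i-z'_i|\le\eta\max_{v\To i}|z'|_v+\eta^nf_i(x)\ \text{ for all }i.
\end{equation}
\end{definition}

The next two propositions show that this describes long perturbed orbits, apart from a bounded number of steps at each end.

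\begin{proposition}\label{prop:upper}
Given rational $\eta>0$, we can compute $\eps>0$ and $n_0$ such that, if an $\eps$-orbit of length $nk$ with $n\ge n_0$ leads from $x$ to $y$, then $x$ is $(\eta,n)$-linked to $y$.
\end{proposition}
\begin{proof}
Write $x((a+1)k)=N_ax(ak)$ for $0\le a<n$, put $N_a=N$ for all other $a$, and apply Lemma~\ref{lem:split}.
The vectors $y_{l,a}=\pi_lH_a^{-1}x(ak)$ satisfy $y_{l,a+1}=Z_ay_{l,a}$.
By~\eqref{eq:rotate}, the vectors $z_{l,a}=\rho_l^{-a}\Theta_a^{-1}y_{l,a}$ form a $C(\eps+1/n)$-chain for each $l\ge1$.
For these chains $z=\pi H_0^{-1}x$, so $|z-\pi x|_v\le C\eps|x|_v$.
With $Y$ as in Lemma~\ref{lem:fading}(a), we also have
\[
 y-z'=(H_n-I)z'+H_nYH_0^{-1}x.
\]
The $i$th coordinate of the right side is at most $C\eps\max_{v\To i}|z'|_v+C(C\eps)^nf_i(x)$ in absolute value.
All constants are computable, so we can choose $\eps$ and $n_0$ as required.
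\end{proof}

\begin{proposition}\label{prop:lower}
For every $\eps>0$ there exist $\eta>0$ and $n_0$ with the following property.
Suppose that an $\eta$-orbit of length $3Lk$ leads from $s$ to $x$, that $x$ is $(\eta,n)$-linked to $y$ with $n\ge n_0$, and that an $\eta$-orbit of length at least $3Lk$ leads from $y$ to $s'$.
Then an $\eps$-orbit leads from $s$ to $s'$.
\end{proposition}
\begin{proof}
Take $\delta$ from Lemma~\ref{lem:legal} for $\eps$ and $K=d(2L+2)k$. We construct pieces satisfying~\eqref{eq:allow}.

\emph{The beginning of $x^0$.}
Let $P\in\A$ be the product of the matrices used by the first orbit between times $Lk$ and $3Lk$.
As $\pi P\pi=N^{2L}+O(\eta)$ has a bounded inverse in $\pi\A\pi$, there exists $h\in V$ with $\pi(x+Ph)=z$ and $|h|_v\le C\eta|x|_v$ for all $v$.
Let $x^0$ follow the first orbit, add $h$ at time $Lk$, and continue with the same matrices until it reaches $x+Ph$ at time $3Lk$.
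The first orbit has $v$-seminorm at least $c|x|_v$ at the times $ak$ with $a\le3L$, since it reaches $x$ in boundedly many steps.
For small $\eta$ it follows that
\begin{equation}\label{eq:start}
 |x^0(ak)|_v\ge c|x|_v\qquad(0\le a\le3L).
\end{equation}
By~\eqref{eq:V} we get $|h_i|\le C\eta\,\alpha(i,Lk)$. So for small $\eta$, the piece $x^0$ satisfies~\eqref{eq:allow} up to time $3Lk$.

\emph{The rest of $x^0$.}
Put $y_a=\sum_l\rho_l^a\Theta_az_{l,a}\in V$, so that $y_0=z$ and $y_n=z'$, and put $t_a=(3L+a)k$.
Let $x^0(t_a)=y_a$ for $0<a<n$ and $x^0(t_n)=y$, with zero defect at the times in between.
From time $t_n$ on, let $x^0$ follow the second orbit.
Only the defects at $t_1,\ldots,t_n$ remain to be checked.

\emph{The other pieces.}
For each fading $v$ take the $\delta$-orbit $b^v$ of Lemma~\ref{lem:fading}(b), scaled so that $\|b^v(0)\|=1$ and extended by zero in both directions.
Let $\beta>0$ be a lower bound on all $|b^v(ak)|_v$ with $0\le a\le2L$.
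Choose $\gamma\in(0,1)$ with $\gamma\le\delta\beta$ and $\gamma\le\delta c$, where $c$ is as in~\eqref{eq:start}.
Add the pieces
\[
 \gamma^a|x|_v\,b^v(\cdot-ak)\qquad(v\text{ fading},\ L\le a\le n+2L).
\]
The resulting family is $K$-local.
Each new piece is a $\delta$-orbit except at its starting time $ak$.
There its defect is at most $\gamma^a|x|_v$ and lies in coordinates $i$ with $v\To i$.
For $a<2L$ this defect satisfies~\eqref{eq:allow} by~\eqref{eq:start}.
For $a\ge2L$ it does so because the piece started at $(a-L)k$ has $v$-level at least $\beta\gamma^{a-L}|x|_v$ at time $ak$.
The same bound on levels gives
\begin{equation}\label{eq:ambient}
 \alpha(i,t_a)\ge\beta\gamma^{n+2L}f_i(x)\qquad(1\le a\le n).
\end{equation}

\emph{The remaining defects.}
Put $\theta=\eta+1/n$.
Since $N(x+Ph)=Ny_0$, the defect of $x^0$ at $t_a$ is $y_a-Ny_{a-1}\in V$, plus $y-z'$ when $a=n$.
By~\eqref{eq:rotate} and~\eqref{eq:semi}, $|y_a-Ny_{a-1}|_v\le C\theta|y_{a-1}|_v$.
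For small $\theta$, \eqref{eq:V} then gives $c|y_{a-1}|_v\le|y_a|_v\le C|y_{a-1}|_v$, and together with~\eqref{eq:link},
\begin{equation}\label{eq:defect}
 |\partial x^0_i(t_a)|\le C\theta\max_{v\To i}|y_a|_v+\eta^nf_i(x).
\end{equation}
We claim that $|x^0(t_b)|_v\ge c|y_a|_v-C\eta^nf_v(x)$ whenever $|b-a|\le L$.
For $0<b<n$ this holds because consecutive $y_b$ have comparable seminorms.
For $b\le0$ it follows from~\eqref{eq:start}, as $|y_a|_v\le C|z|_v\le C|x|_v$.
For $b\ge n$ we have $|y_a|_v\le C|z'|_v$ and $x^0(t_b)=(N^{b-n}+E)y$ with $E\in\A$ and $\|E\|\le C\eta$.
Also $|y-z'|_v\le\eta|z'|_v+\eta^nf_v(x)$ by~\eqref{eq:link}, and $|N^{b-n}z'|_v\ge c|z'|_v$ by~\eqref{eq:V}.
For small $\eta$ this proves the claim.

The claim gives $|y_a|_v\le C\alpha(i,t_a)+C\eta^nf_i(x)$ for $v\To i$.
Combining this with~\eqref{eq:ambient} and~\eqref{eq:defect},
\[
 |\partial x^0_i(t_a)|\le C\bigl(\theta+\eta^n\beta^{-1}\gamma^{-n-2L}\bigr)\,\alpha(i,t_a).
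\]
The numbers $\beta$ and $\gamma$ were chosen independently of $\eta$ and $n$.
So the factor in front of $\alpha(i,t_a)$ is at most $\delta$ once $\eta<\gamma$ is small and $n$ is large.
Lemma~\ref{lem:legal} completes the proof.
\end{proof}

\subsection{Dynamics of unipotent matrices}

Definition~\ref{def:link} still refers to chains of unbounded length. We now use o-minimality to replace them by a single formula.
Fix $l\ge1$.
For $p,q\in V_l$ write $p\approx_\eta q$ if $|q-p|_v\le\eta|p|_v$ for all $v$, and call $p$ \emph{$\eta$-slow} if $p\approx_\eta Up$.
The \emph{slow sets}
\[
 \Sigma(\eta,\Lambda,z)=\{p\in V_l: p\text{ is $\eta$-slow and }\Lambda^{-1}|z|_v\le|p|_v\le\Lambda|z|_v\text{ for all }v\}
\]
form a semialgebraic family. Let $K$ be its constant from Lemma~\ref{lem:components}.

For real $t$, the matrix $U^t=\sum_{j<d}\binom tj(U-I)^j$ is polynomial in $t$.
Say that $p$ \emph{hops} to $q$ if $U^tp\approx_\eta q$ for some real $t\in[0,\tau]$.
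Let $\Phi_l(\eta,\Lambda,\tau;z,z')$ state that, for some $1\le r\le K$, there are points $p_1,q_1,\ldots,p_r,q_r$ such that
\begin{itemize}
\item $p_g$ and $q_g$ lie in the same connected component of $\Sigma(\eta,\Lambda,z)$, for each $g$;
\item $z$ hops to $p_1$, each $q_g$ with $g<r$ hops to $p_{g+1}$, and $q_r$ hops to $z'$.
\end{itemize}
By Lemma~\ref{lem:components}, this is a computable first-order formula.
Abbreviate $\Phi_l(\eta,(1+\eta^2)^n,\eta n;z,z')$ to $\Phi_l^{\eta,n}(z,z')$.

\begin{proposition}\label{prop:chains}
\begin{itemize}
\item[(a)] Given rational $\eta>0$, we can compute $\eps>0$ and $n_0$ such that the endpoints of every $\eps$-chain in $V_l$ of length $n\ge n_0$ satisfy $\Phi_l^{\eta,n}$.
\item[(b)] For all sufficiently small $\eta$, all $n\ge n_0(\eta)$ and all $z,z'\in V_l$, if $\Phi_l^{\eta,n}(z,z')$ holds, then a $C\eta$-chain of length $n$ leads from $z$ to $z'$.
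\end{itemize}
\end{proposition}
\begin{proof}
(a) Let $p\in V_l$. Each coordinate of $U^tp$ is a polynomial $P(t)$ of degree less than $d$.
If $P\ne0$ and $t$ is at distance at least $4d/\eta$ from all complex roots of $P$, then
\[
 |P(t+1)/P(t)-1|\le(1+\eta/(4d))^d-1\le\eta/2.
\]
At most $d^2(8d/\eta+1)$ integers fail this condition for some coordinate.
Hence $U^tp$ is $(\eta/2)$-slow for some integer $t\in[1,b]$, where $b=\lceil10d^3/\eta\rceil$ does not depend on $p$.

Since $\|U^{\pm t}\|$ grows polynomially, we can compute $b'\ge b$ with $2\|U^{\pm b'}\|\le(1+\eta^2)^{b'/2}$.
Any $\eps$-chain $z_0,\ldots,z_n$ satisfies $U^tz_a\approx_{C^t\eps}z_{a+t}$, by induction on $t$.
We can therefore compute $\eps$ so small that the following hold.
First, $U^tz_a\approx_\eta z_{a+t}$ for $t\le b$.
Second, one of $z_{a+1},\ldots,z_{a+b}$ is $\eta$-slow whenever $a+b\le n$.
Third, in $b'$ steps each seminorm changes by a factor of at most $(1+\eta^2)^{b'/2}$.
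For $n$ above a computable bound we then have $b\le\eta n$, and all $\eta$-slow points of the chain lie in $\Sigma=\Sigma(\eta,(1+\eta^2)^n,z_0)$.

Let $p_1$ be the first $\eta$-slow point of the chain.
Given $p_g$, let $q_g$ be the last point of the chain in the same component of $\Sigma$, and let $p_{g+1}$ be the next $\eta$-slow point after $q_g$, if there is one.
No component is used twice, so this stops after at most $K$ rounds.
Each of the required hops spans at most $b$ steps of the chain. This proves~(a).

(b) We realise each hop, and each passage through a component, by a short chain.
If $p$ is $\eta$-slow and $0\le s\le1$, then $p\approx_{C\eta}U^sp$, since $U^s-I$ is $U-I$ times a bounded polynomial in $U$.
Consider a hop $U^tp\approx_\eta q$ and write $t=t_0+s$ with $t_0\in\Z$ and $0\le s<1$.
At least one of $p,q$ is $\eta$-slow.
If $p$ is, take the sequence $p,U^sp,U^{s+1}p,\ldots,U^tp$ and replace its last term by $q$.
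If $q$ is, then $U^tp$ is $C\eta$-slow, and we take $p,Up,\ldots,U^{t_0}p,q$.
In both cases we obtain a $C\eta$-chain of length at most $\eta n+1$.

Next, join $p_g$ to $q_g$ by a path in $\Sigma(\eta,\Lambda,z)$ with at most $K$ monotone arcs, where $\Lambda=(1+\eta^2)^n$.
If $|z|_v=0$, then the $v$-seminorm vanishes along the path.
For every other $v$, put $\sigma_v=|z|_v/\Lambda$.
Mark the multiples of $\eta\sigma_v$ in $[-\sigma_v,\sigma_v]$, and the numbers $\pm(1+\eta)^a\sigma_v$ for $a=0,1,\ldots$ until they exceed $\Lambda|z|_v$ in absolute value.
This gives $O((1+\log\Lambda)/\eta)$ marks.
On each arc, and for each $j\To v$, make one cut for every mark attained by the $j$th coordinate. Cut also at the ends of the arcs.
By monotonicity, consecutive cut points $p,p'$ satisfy
\[
 |p'_j-p_j|\le\eta\max(|p_j|,\sigma_v)\le\eta|p|_v\qquad(j\To v).
\]
As $p$ is $\eta$-slow, $|p'-Up|_v\le2\eta|p|_v$.
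So the cut points form a $2\eta$-chain from $p_g$ to $q_g$. Its length is $O(1/\eta+\eta n)$, because $\log\Lambda\le\eta^2n$.

Concatenation gives a $C\eta$-chain from $z$ to $z'$ of length $O(1/\eta+\eta n)$.
For small $\eta$ and large $n$ this is at most $n$. We reach length exactly $n$ by repeating the slow point $p_1$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}

We treat non-decreasing families $S_\eps,T_\eps$, of which fixed sets are a special case.
Let $\Psi(\eta,n)$ state that there exist $s\in S_\eta$, $s'\in T_\eta$, $x,y\in\R^d$ and $z_l,z'_l\in V_l$ for $1\le l\le m$ such that
\begin{itemize}
\item an $\eta$-orbit of length $3Lk$ leads from $s$ to $x$;
\item $\Phi_l^{\eta,n}(z_l,z'_l)$ holds for each $l$;
\item the inequalities~\eqref{eq:link} hold for $z=\sum_lz_l$ and $z'=\sum_l\rho_l^nz'_l$;
\item an $\eta$-orbit with length in $[3Lk,3Lk+k)$ leads from $y$ to $s'$.
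\end{itemize}
Thus $\Psi(\eta,n)$ is a computable first-order formula evaluated at
\[
 \eta,\quad n,\quad(1+\eta^2)^n,\quad\eta^n,\quad\rho_1^n,\ \ldots,\ \rho_m^n .
\]
By Lemma~\ref{lem:eventual} we can compute $\eta_0$ and the eventual truth value of $\Psi(\eta,n)$, which is the same for all $\eta\in(0,\eta_0)$.

\paragraph*{Case I.}
Suppose the value is true, and let $\eps>0$.
Take $\eta_1\le\eps$ as provided by Proposition~\ref{prop:lower}.
For sufficiently small $\eta\le\eta_1$ and sufficiently large $n$, the statement $\Psi(\eta,n)$ holds, and Proposition~\ref{prop:chains}(b) gives $\eta_1$-chains of length $n$ from each $z_l$ to $z'_l$.
So $x$ is $(\eta_1,n)$-linked to $y$.
By Proposition~\ref{prop:lower}, an $\eps$-orbit leads from $s\in S_\eps$ to $s'\in T_\eps$.
As $\eps$ was arbitrary, the answer is negative.

\paragraph*{Case II.}
Suppose the value is false.
Fix a rational $\eta<\eta_0$ and compute an index from which $\Psi(\eta,n)$ fails.
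Apply Proposition~\ref{prop:chains}(a) to $\eta$, for every $l$, to compute a rational tolerance $\eta_1\le\eta$ for chains.
Then apply Proposition~\ref{prop:upper} to $\eta_1$ to compute $\eps_1\le\eta_1$.
Let $n_1$ exceed all the thresholds obtained so far.

Suppose an $\eps_1$-orbit of length at least $(n_1+6L)k$ leads from $S_{\eps_1}$ to $T_{\eps_1}$.
Split it into three parts, of lengths $3Lk$, $nk$ with $n\ge n_1$, and a length in $[3Lk,3Lk+k)$.
The endpoints of the middle part are $(\eta_1,n)$-linked, and the endpoints of the resulting chains satisfy $\Phi_l^{\eta,n}$.
Hence $\Psi(\eta,n)$ holds, a contradiction.

For $\eps\le\eps_1$, therefore, only orbits of length less than $(n_1+6L)k$ can lead from $S_\eps$ to $T_\eps$.
The set of $\eps\in(0,\eps_1]$ for which no such $\eps$-orbit exists is semialgebraic and computable.
The answer is positive if and only if this set is non-empty, and in that case we can compute an element of it. \qed

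\section{Other error models}\label{sec:other}

\subsection{Affine loops}

An \emph{affine loop} repeats a finite sequence of assignments.
Each is either an exact copy $u:=u'$, or a rounded assignment $u:=\sum_ja_ju_j+b$ with distinct variables $u_j$ and real algebraic coefficients.
At precision $\eps$, a rounded assignment may err by at most $\eps(\sum_j|a_ju_j|+|b|+\kappa)$.
Here $\kappa\in\{0,1\}$ is fixed, and $\kappa=1$ adds an absolute error that models underflow.
Call the loop \emph{refreshing} if, for some $\ell$, after $\ell$ iterations every variable holds the result of a rounded assignment or a copy of one.
This includes the usual evaluation of a linear recurrence with a shift register. It excludes variables that are never recomputed.

\begin{corollary}\label{cor:loops}
Given a refreshing affine loop and semialgebraic $S,T$, it is decidable whether there exists $\eps>0$ such that no execution at precision $\eps$ that starts in $S$ is in $T$ at the start of an iteration.
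\end{corollary}
\begin{proof}
Add a variable $h$ with initial value $1$, and replace each constant $b$ by $bh$.
Make one layer of variables for each assignment.
Let $M$ map each layer to the next, cyclically, by performing that assignment and copying the other variables.
Use the smallest pattern, together with edges from $h$ to the results of rounded assignments if $\kappa=1$.
Start with $S$ in the first layer and zero in all others, so that only one layer is non-zero at any time.
Let $T_\eps$ consist of the states whose first layer $(h,x)$ has $h>0$ and from which, starting at $x/h$, the loop can reach $T$ in exactly $\ell$ iterations at precision $\eps$.
This is a non-decreasing semialgebraic family.

An unsafe execution of at least $\ell$ iterations gives an $O(\eps)$-orbit that ends in $T_\eps$.
Conversely, take an $\eps$-orbit that ends in $T_\eps$, divide each state by its value of $h$, and append the last $\ell$ iterations.
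We obtain an unsafe execution at precision $O(\eps)$, except that copies made before the last $\ell$ iterations have relative errors $O(\eps)$.
Keep the results of all rounded assignments, and make the copies exact.
Sequences of successive copies have bounded length, so each operand changes by a factor $1+O(\eps)$, and the precision remains $O(\eps)$.
The final state is unchanged, because it consists of values computed in the last $\ell$ iterations.
Now apply Theorem~\ref{thm:main}, and check executions of fewer than $\ell$ iterations by quantifier elimination.
\end{proof}

\subsection{Shared errors}

A shared error lets one part of a linear system track the squares of another part.
The target can then force the errors to follow a differential equation, and we use the periodic solutions of that equation to encode integers.

\begin{proof}[Proof of Theorem~\ref{thm:undec}]
There is a fixed $r$ for which it is undecidable whether a given $p\in\Z[X_1,\ldots,X_r]$ has a zero in positive integers~\cite{Matiyasevich}.
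Put $m=2r+2$.
The state consists of scalars $h,\nu$, vectors $y,u$ with coordinates $0,\ldots,m$, and square matrices $Q,W$ of the same size.
Let $(Ay)_j=y_j+y_{j+1}$ for $j<m$ and $(Ay)_m=y_m$. The update is simultaneous:
\begin{align*}
 h&:=h, & y&:=Ay+\delta he_m, & Q&:=AQA^\top+\delta(Aye_m^\top+e_my^\top A^\top),\\
 \nu&:=\nu+h, & u&:=u+y, & W&:=W+Q.
\end{align*}
It has the form $M+\delta E$ with integer matrices and unipotent $M$.
The point $s$ has $h=1$ and all other coordinates zero.

The target $T$ is a cone contained in $h>0$, so it suffices to describe it for $h=1$.
Given reals $\omega$ and $a_0,\ldots,a_r$, put
\[
 \chi(X)=\prod_{i=0}^r\bigl(X^2+(\omega a_i)^2\bigr)=\sum_{j=0}^m\chi_jX^j,\qquad
 Y_j=\frac{y_j}{\nu^{m-j+2/3}},\qquad\lambda_j=\frac{\chi_j}{\nu^{m-j+2/3}},
\]
and $\mathcal E=(\lambda^\top W\lambda-2\lambda^\top u+\nu)/\nu$.
A state lies in $T$ if $\nu\ge\nu_0$ and there exist $\omega\in[6,7]$ and $a_0,\ldots,a_r$ such that
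\begin{gather*}
 a_0=1,\qquad a_i\ge a_{i-1}+1\ \ (1\le i\le r),\qquad a_r\le\nu^\kappa,\qquad p(a_1-a_0,\ldots,a_r-a_{r-1})=0,\\
 \mathcal E\le\nu^{-1/4},\qquad|Y_j|\le\nu^{-1/8}\ \ (j<m).
\end{gather*}
The rationals $\kappa\in(0,1/4]$ and $\nu_0\ge2$ are chosen below. The set $T$ is semialgebraic.

Consider a trajectory of length $n$ with $\eps\le1/2$.
After dividing by $h$, we may assume that $h=1$ and that all other initial coordinates are at most $1$ in absolute value.
Let $\nu\ge2$ denote the final value of that coordinate, so $|\nu-n|\le1$, and use this value to define $Y_j(t)$ at all times $t\le n$. Then
\begin{equation}\label{eq:euler}
 Y_j(t+1)=Y_j(t)+Y_{j+1}(t)/\nu\qquad(j<m).
\end{equation}
Assume $\omega\in[6,7]$ and $1\le a_i\le a_r\le\nu^{1/4}$.
Write $\tilde O(z)$ for a quantity bounded by $Ca_r^Cz$, where $C$ is now computable from $p$.
The matrix $\Delta=Q-yy^\top$ satisfies $\Delta(t+1)=A\Delta(t)A^\top-\delta_t^2e_me_m^\top$.
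Row $j$ of $A^t$ is $O(\nu^{m-j})$ for $t\le n$, so $\Delta_{jj'}(t)=O(\nu^{2m-j-j'+1})$ and $\lambda^\top\Delta(t)\lambda=\tilde O(\nu^{-1/3})$.
Consequently, at time $n$,
\begin{equation}\label{eq:energy}
 \mathcal E=\frac1\nu\sum_{t<n}g(t)^2+\tilde O(\nu^{-1/3}),\qquad\text{where }g(t)=\sum_j\chi_jY_j(t)-1.
\end{equation}

Suppose that the trajectory is in $T$ at time $n$.
By~\eqref{eq:energy} and the Cauchy--Schwarz inequality, $\nu^{-1}\sum_{t<n}|g(t)|=\tilde O(\nu^{-1/8})$.
Fix $i$ and write $\zeta=\im\omega a_i$, where $\im^2=-1$.
Let $\chi(X)/(X-\zeta)=\sum_{j<m}\psi_jX^j$ and $F(t)=1+\zeta\sum_j\psi_jY_j(t)$.
By~\eqref{eq:euler},
\[
 F(t+1)=(1+\zeta/\nu)F(t)+\zeta g(t)/\nu .
\]
Both $F(0)$ and $F(n)$ are $1+\tilde O(\nu^{-1/8})$, and $|1+\zeta/\nu|^t=O(1)$ for $t\le n$.
Hence $e^\zeta=(1+\zeta/\nu)^n+\tilde O(1/\nu)=1+\tilde O(\nu^{-1/8})$.
So each $\omega a_i$ is within $\tilde O(\nu^{-1/8})$ of a multiple of $2\pi$.
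For $i=0$ this says that $\omega=2\pi+\tilde O(\nu^{-1/8})$.
It follows that each $a_i-a_{i-1}$ is within $\tilde O(\nu^{-1/8})$ of an integer $b_i$, and that $p(b_1,\ldots,b_r)=\tilde O(\nu^{-1/8})$.
We can compute $\kappa$ and $\nu_0$ for which these errors are below $1/2$ whenever $\nu\ge\nu_0$ and $a_r\le\nu^\kappa$.
Then $(b_1,\ldots,b_r)$ is a zero of $p$ in positive integers.
Thus, if $p$ has no such zero, the system is safe with $\eps=1/2$.

Conversely, given such a zero, take the corresponding integers $1=a_0<\cdots<a_r$ and $\omega=2\pi$.
Let $\phi$ solve $\sum_j\chi_j\phi^{(j)}=1$ with $\phi^{(j)}(0)=0$ for $j<m$.
The roots of $\chi$ are distinct non-zero multiples of $2\pi\im$, so $\phi$ has period $1$.
Start at $s$, so that $\nu=n$, and choose the errors so that
\[
 y_m(t)=\min(1,t/n^{0.7})\,n^{2/3}\phi^{(m)}(t/n).
\]
With constants that now depend on $\phi$, we have $\delta_t=y_m(t+1)-y_m(t)=O(n^{-1/30})$.
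By~\eqref{eq:euler} and downward induction on $j$, we have $Y_j(t)=\phi^{(j)}(t/n)+O(n^{-0.3})$ for $j<m$.
So $Y_j(n)=O(n^{-0.3})$ for $j<m$.
Moreover $g(t)$ is bounded, and is $O(n^{-0.3})$ for $t\ge n^{0.7}$, which gives $\mathcal E=O(n^{-0.3})$ by~\eqref{eq:energy}.
For any $\eps>0$ and sufficiently large $n$, this trajectory has $|\delta_t|\le\eps$ and ends in $T$.
Since it starts exactly at $s$, the reduction applies to both versions of the problem.
\end{proof}

Undecidability persists if every non-zero entry carries a relative error, provided that the errors are shared.
Consider the update $(x,x',x''):=((M-E)x'+Ex'',\,x,\,x)$ started at $(s,0,0)$, with the target $x\in T$.
At each step, let the entries that compute $x''$ share one relative error, and let all other entries share another.
Two steps then multiply $x$ by a positive multiple of $M+\delta E$, where $\delta$ ranges over an interval around $0$ of size comparable to $\eps$, and $x=0$ at odd times.
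As $T$ is a cone that omits $0$, the reduction above applies.
If the errors of the same system are independent, Theorem~\ref{thm:main} decides its robust safety.

\begin{thebibliography}{99}
\small

\bibitem{ABGV} S.~Akshay, H.~Bazille, B.~Genest and M.~Vahanwala. On robustness for the Skolem, Positivity and Ultimate Positivity problems. \emph{Logical Methods in Computer Science} 20, 2024. arXiv:2211.02365.

\bibitem{BT} V.~D. Blondel and J.~N. Tsitsiklis. The boundedness of all products of a pair of matrices is undecidable. \emph{Systems \& Control Letters} 41, 2000.

\bibitem{BCR} J.~Bochnak, M.~Coste and M.-F. Roy. \emph{Real Algebraic Geometry}. Springer, 1998.

\bibitem{Conley} C.~Conley. \emph{Isolated Invariant Sets and the Morse Index}. American Mathematical Society, 1978.

\bibitem{Coppel} W.~A. Coppel. \emph{Dichotomies in Stability Theory}. Lecture Notes in Mathematics 629, Springer, 1978.

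\bibitem{DC1} J.~D'Costa, T.~Karimov, R.~Majumdar, J.~Ouaknine, M.~Salamati, S.~Soudjani and J.~Worrell. The Pseudo-Skolem Problem is decidable. In \emph{MFCS}, 2021.

\bibitem{DC2} J.~D'Costa, T.~Karimov, R.~Majumdar, J.~Ouaknine, M.~Salamati and J.~Worrell. The pseudo-reachability problem for diagonalisable linear dynamical systems. In \emph{MFCS}, 2022. arXiv:2204.12253.

\bibitem{vdD} L.~van den Dries. \emph{Tame Topology and O-minimal Structures}. Cambridge University Press, 1998.

\bibitem{FPS} T.~Ferraiol, M.~Patr\~ao and L.~Seco. Jordan decomposition and dynamics on flag manifolds. \emph{Discrete and Continuous Dynamical Systems} 26, 2010.

\bibitem{GD} B.~Ghosh and P.~S. Duggirala. Robustness of safety for linear dynamical systems: symbolic and numerical approaches. arXiv:2109.07632, 2021.

\bibitem{Higham} N.~J. Higham. \emph{Accuracy and Stability of Numerical Algorithms}. Second edition, SIAM, 2002.

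\bibitem{Karimov} T.~Karimov. Verification of linear dynamical systems via o-minimality of the real numbers. In \emph{ICALP}, 2025. arXiv:2410.13053.

\bibitem{KKOW} T.~Karimov, E.~Kelmendi, J.~Ouaknine and J.~Worrell. Multiple reachability in linear dynamical systems. In \emph{LICS}, 2025. arXiv:2403.06515.

\bibitem{LOPS} E.~Lefaucheux, J.~Ouaknine, D.~Purser and M.~Sharifi. Model checking linear dynamical systems under floating-point rounding. In \emph{TACAS}, 2023. arXiv:2211.04301.

\bibitem{Matiyasevich} Yu.~Matiyasevich. \emph{Hilbert's Tenth Problem}. MIT Press, 1993.

\bibitem{NT} E.~Neumann and M.~Tembo. Termination of real linear loops. arXiv:2605.00947, 2026.

\bibitem{OW} J.~Ouaknine and J.~Worrell. Positivity problems for low-order linear recurrence sequences. In \emph{SODA}, 2014.

\bibitem{Richardson} D.~Richardson. Some undecidable problems involving elementary functions of a real variable. \emph{Journal of Symbolic Logic} 33, 1968.

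\bibitem{Selgrade} J.~F. Selgrade. Isolated invariant sets for flows on vector bundles. \emph{Transactions of the American Mathematical Society} 203, 1975.

\bibitem{Dec1} \emph{Effective noncancellation and positivity for simple linear recurrences}. Preprint, arXiv:2612.20630, 2026.

\bibitem{Dec2} \emph{The Skolem problem in arbitrary order and positivity for simple recurrences}. Preprint, arXiv:2612.33319, 2026.

\end{thebibliography}

\end{document}
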